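\documentclass[conference,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\tH}{\widetilde H}
\newcommand{\cS}{\mathcal S}
\newcommand{\cX}{\mathcal X}
\newcommand{\cQ}{\mathcal Q}
\newcommand{\ph}{\varphi}

\title{Kaczmarz Algorithm with a Single Shuffle for Inconsistent Linear Systems: Error Floor and Convergence Rate}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We show that one random permutation of the equations gives the classical, cyclic Kaczmarz algorithm the accuracy of the randomized Kaczmarz algorithm (RKA) and, on redundant systems, nearly its speed. Wang, Agaskar and Lu computed the mean squared error (MSE) of RKA on noisy data, using the fact that each step draws a fresh row. Implementations often repeat one fixed order instead, and then this independence is lost. First, we prove that for every full-rank matrix with normalized rows and white noise, the expected error floor after a single shuffle is within an absolute constant factor of the floor of RKA. Then we prove that, with high probability, the same order attains the Strohmer--Vershynin convergence exponent up to a factor of order $\rho^{-2}\log^2 m$, where $m$ is the number of equations and $1-\rho$ is the largest leverage score. Listing every equation twice makes $\rho\ge 1/2$ for any system. Finally, we give examples showing that the shuffle is needed, that the factor $\rho^{-2}$ is sharp for the contraction of a sweep, and that $\log^2m$ is sharp up to a factor $(\log\log m)^2$.
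\end{abstract}

\section{Introduction}

The Kaczmarz algorithm \cite{kaczmarz} estimates a signal $x\in\R^n$ from measurements
\[
y=Ax+\eta
\]
by enforcing one equation at a time. Here $A\in\R^{m\times n}$ has full column rank. Rescaling an equation does not affect the algorithm, so we take the rows $a_i^T$ to have unit length. A step with row $i$ adds $\omega(y_i-a_i^T\hat x)a_i$ to the current estimate $\hat x$, where $0<\omega\le1$ is a relaxation parameter. The choice $\omega=1$ gives an orthogonal projection. We write $H=A^TA$ and $\lambda=\lambda_{\min}(H)$. The letter $C$ denotes absolute constants, which may change from line to line.

Performance depends strongly on the order of the rows, as users in tomography have long known \cite{herman}. Strohmer and Vershynin \cite{sv} drew the rows independently. They showed that, without noise, $m$ steps of this randomized Kaczmarz algorithm (RKA) multiply the mean squared error (MSE) by at most
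\begin{equation}\label{eq:sv}
(1-\lambda/m)^m\le e^{-\lambda}.
\end{equation}
With noise, the error settles at a floor. The floor was bounded in \cite{needell,zf} and computed exactly by Wang, Agaskar and Lu \cite{wal}. For white noise of variance $\sigma^2$, their formula is within a factor of two of $\sigma^2(n+\tr H^{-1})$; see Section~\ref{sec:rka}.

These analyses need a fresh random row at every step. It is simpler, and better suited to sequential storage, to shuffle the rows once and then sweep through them cyclically. Much less is known about this method. For any order the sweeps converge \cite{tanabe}, and the limit tends to the least-squares solution as $\omega\to0$ \cite{ceg}. Noise propagation \cite{ehn,hh} and convergence rates \cite{yd} have been described through matrices that depend on the order. Oswald and Zhou \cite{oz} proved that for \emph{some} order a sweep multiplies the squared error by at most
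\begin{equation}\label{eq:oz}
1-\frac{\omega(2-\omega)\lambda}{(1+C\omega\|A\|^2)^2}.
\end{equation}
Compared with \eqref{eq:sv}, this loses a factor $\|A\|^4$ at $\omega=1$, which can be of order $m^2$. Some loss is unavoidable: Sun and Ye \cite{sy} gave square systems on which every cyclic order is slower than independent sampling by a factor of order $m^2$.

In this paper we analyze the single shuffle on arbitrary matrices. Section~\ref{sec:fixed} computes the limiting error covariance $\sigma^2\Sigma$ for a fixed order. Section~\ref{sec:avg} averages over the order and proves that
\[
H^{-1}\preceq \E\,\Sigma\preceq H^{-1}+C\omega\,(I+H^{-1}),
\qquad \E\tr\Sigma\asymp \omega n+\tr H^{-1}.
\]
Thus one shuffle reproduces the floor of RKA, up to a constant, on \emph{every} matrix.

Section~\ref{sec:rate} turns to speed. Let $h_i=a_i^TH^{-1}a_i$ be the leverage scores and let $\rho=1-\max_i h_i$. Then $\rho>0$ exactly when any one equation can be removed without losing rank. We prove that with probability $1-\delta$, every noiseless sweep multiplies the squared error by at most
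\[
\exp\left(-\frac{\omega\rho^2\lambda}{C\log^2(m/\delta)}\right).
\]
The norm $\|A\|$ no longer appears. A polynomial slowdown for typical orders is therefore possible only if some equation is nearly indispensable. Section~\ref{sec:ex} shows that the bound is essentially sharp.

Our proofs adapt several known ideas. The energy identities of Section~\ref{sec:fixed} are familiar in adaptive filtering \cite{sr}, and our variational bound is of the type used for non-self-adjoint media \cite{cg}. In place of the second-moment lifting of \cite{wal}, we lift the problem to functions of the order and grade them by the Hoeffding decomposition \cite{hoeffding}. Estimating a resolvent degree by degree is an idea from interacting particle systems \cite{svy}.

\section{Exact Performance Analysis for a Fixed Order}\label{sec:fixed}

\subsection{Overview and Notation}

The noise $\eta$ is drawn once and reused in every sweep. After row normalization it has mean zero and covariance $\sigma^2I$, and it is independent of the order. (Our upper bounds need only covariance $\preceq\sigma^2I$.) We write $\E_\eta$ for the average over the noise and $\E$ for the average over the order.

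To generate a uniform order, we give the rows independent uniform times $t_1,\dots,t_m\in(0,1)$ and process them by increasing time. During a sweep, the error $\hat x-x$ is a piecewise constant function $z(s)$ that jumps by $c_ia_i$ at time $t_i$. \emph{At a jump we always use the midpoint value.} With $\gamma=1/\omega-1/2$, the update rule becomes
\begin{equation}\label{eq:step}
\gamma c_i=\eta_i-a_i^Tz(t_i),
\qquad
\|z(t_i+)\|^2-\|z(t_i-)\|^2=2c_i\,a_i^Tz(t_i).
\end{equation}
Note that $1/(2\omega)\le\gamma\le1/\omega$. Table~\ref{tb} lists the remaining notation. The matrix $\Pi$ is the orthogonal projection onto $\ker A^T$. Since $\Pi_{ii}=1-h_i$, we have $\rho H\preceq\tH\preceq H$.

\begin{table}[h]
\renewcommand{\arraystretch}{1.5}
\centering
\begin{tabular}{l|l||l|l}
Symbol & Definition & Symbol & Definition\\ \hline
$P_i$ & $I-\omega a_ia_i^T$ & $N_{ij}$ & $\frac12\sgn(t_i-t_j)\,a_i^Ta_j$\\
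$\Pi$ & $I-AH^{-1}A^T$ & $\tH$ & $\sum_i\Pi_{ii}\,a_ia_i^T$\\
$\cS\ph$ & the vector $(a_i^T\ph(t_i))_{i\le m}$ & $\Phi c$ & the measure $\sum_i c_ia_i\delta_{t_i}$\\
$|\ph|_M^2$ & $\int_0^1\ph(s)^TM\ph(s)\,ds$ & $\|\ph\|_M^2$ & $\E|\ph|_M^2$
\end{tabular}
\caption{Notation. For a random vector $u$ we also write $\|u\|_{L^2}^2=\E\|u\|^2$.}
\label{tb}
\end{table}

\subsection{The Limiting MSE}

Let $z^{(k)}$ be the error after $k$ sweeps. Then $z^{(k)}=Gz^{(k-1)}+B\eta$. If the rows are numbered in processing order, $G=P_m\cdots P_1$ and the $i$th column of $B$ is $\omega P_m\cdots P_{i+1}a_i$. Because the rows span $\R^n$, we have $\|G\|<1$. Hence $z^{(k)}\to F\eta$, where $F=(I-G)^{-1}B$. We set $\Sigma=FF^T$.

\begin{proposition}\label{prop:exact}
For every order,
\begin{equation}\label{eq:mse}
\E_\eta\|z^{(k)}\|^2=\|G^kz^{(0)}\|^2+\sigma^2\|(I-G^k)F\|_F^2 .
\end{equation}
The limiting MSE is $\sigma^2\tr\Sigma$. Moreover $\Sigma\succeq H^{-1}$ and, if $\mu_j$ are the eigenvalues of $G$,
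\begin{equation}\label{eq:floor}
\tr\Sigma=\frac1{2\gamma}\sum_{j=1}^n\frac{1+\mu_j}{1-\mu_j}.
\end{equation}
\end{proposition}
\begin{IEEEproof}
Solving the recursion gives \eqref{eq:mse}. If $\eta=Az$, a sweep fixes $z$, so $FA=I$. Therefore $\Sigma\succeq F(I-\Pi)F^T=H^{-1}$. Telescoping the identity $I-P_i^2=2\gamma\omega^2a_ia_i^T$ gives
\begin{equation}\label{eq:lossless}
2\gamma BB^T=I-GG^T .
\end{equation}
Thus $2\gamma\Sigma=(I-G)^{-1}+(I-G)^{-T}-I$, and \eqref{eq:floor} follows.
\end{IEEEproof}

Formula \eqref{eq:floor} is hard to average over the order. We use instead a bound in which we may choose a test vector.

\begin{proposition}\label{prop:var}
For every order, and all $u\in\R^m$ and $v\in\R^n$ with $A^Tu=v$,
\[
v^T\Sigma v\le\|u\|^2+\gamma^{-2}\|\Pi Nu\|^2 .
\]
\end{proposition}
\begin{IEEEproof}
Fix $\eta$ and start a sweep at $F\eta$. The sweep returns to its starting point, so its steps satisfy $A^Tc=0$. Then \eqref{eq:step} reads $\eta=AF\eta+\gamma c+Nc$. Since $N$ is skew-symmetric, $c^T\eta=\gamma\|c\|^2$, and so $\|\eta-\gamma c\|^2+\|\gamma c\|^2=\|\eta\|^2$. Also
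\[
v^TF\eta=u^T(\eta-\gamma c)+(\gamma^{-1}\Pi Nu)^T(\gamma c).
\]
Apply Cauchy--Schwarz and maximize over unit vectors $\eta$.
\end{IEEEproof}

\subsection{The Floor of RKA}\label{sec:rka}

For comparison, we evaluate the floor in \cite{wal} for uniform sampling and $\omega=1$. Let $\cQ(X)=\frac1m\sum_iP_iXP_i$. Given $\eta$, the limiting mean error of RKA is $H^{-1}A^T\eta$. The fluctuation about this mean is driven by the residual $\Pi\eta$, so its noise-averaged covariance is $\sigma^2V$ with $(1-\cQ)V=\tH/m$.

Direct calculation gives $(1-\cQ)I=H/m$ and $(1-\cQ)H^{-1}=(2I-H+\tH)/m$. Hence $0\preceq V\preceq I$, and $V=I+H^{-1}-2X/m$ with $X=(1-\cQ)^{-1}I$. Moreover,
\[
\tr X=\langle X,(1-\cQ)X\rangle\ge\frac{\tr XHX}{m}\ge\frac{(\tr X)^2}{m\tr H^{-1}},
\]
so $\tr V\ge n-\tr H^{-1}$. The floor $\sigma^2(\tr H^{-1}+\tr V)$ therefore lies between $\sigma^2\max(n,\tr H^{-1})$ and $\sigma^2(n+\tr H^{-1})$.

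\section{Average over the Order}\label{sec:avg}

The obvious test vector in Proposition~\ref{prop:var} is $AH^{-1}v$, but it can make $\Pi Nu$ large. We correct it in stages, each of which involves larger groups of the times $t_i$. Two lemmas control the corrections.

\subsection{Lifting by Degree}

A \emph{path} is a bounded Borel function $\ph(s;t_1,\dots,t_m)\in\R^n$, $s\in[0,1)$, such that $\int_0^1\ph\,ds=0$ for all $t_1,\dots,t_m$. Let $\E_i$ integrate out $t_i$ with $s$ held fixed. The Hoeffding components
\[
\ph_T=\prod_{i\in T}(1-\E_i)\prod_{i\notin T}\E_i\,\ph,\qquad T\subseteq\{1,\dots,m\},
\]
are defined pointwise and sum to $\ph$. Each $\ph_T$ is a path that depends only on $s$ and $(t_i)_{i\in T}$, and has mean zero in each of these $t_i$. Distinct components are therefore orthogonal for fixed $s$.

We say that $\ph$ has \emph{degree at most $p$} if $\ph_T=0$ for $|T|>p$. Equivalently, $\ph$ is a sum of terms that each involve at most $p$ of the times. We use the same language for random vectors and operators. With $t_0$ a further independent uniform time, define
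\[
[\ph]^2=\sum_T\ \max_{i\in T\cup\{0\}}\E\|\ph_T(t_i)\|^2,
\qquad
\nu_\tau(\ph)=[\ph]+\tau\|\ph\|_{\tH}.
\]

For a deterministic path, $\E\|\Pi\cS\ph\|^2=|\ph|_{\tH}^2$. The first lemma extends this identity to paths that depend on the sampling times, with an error that does not involve $m$ or $n$.

\begin{lemma}\label{lem:sample}
Let $\ph,\psi$ be paths of degree at most $p$, where $p\ge1$. Then
\begin{equation}\label{eq:S}
\|\cS\ph\|_{L^2}\le\|\ph\|_H+\sqrt p\,[\ph].
\end{equation}
If $0<\tau\le1/p$, then $\|\Pi\cS\ph\|_{L^2}\le2\tau^{-1}\nu_\tau(\ph)$ and
\begin{equation}\label{eq:bilinear}
\Big|\E\langle\Pi\cS\ph,\cS\psi\rangle-\E\!\int_0^1\!\ph^T\tH\psi\,ds\Big|
\le\frac{3p}{\tau}\,\nu_\tau(\ph)\,\nu_\tau(\psi).
\end{equation}
\end{lemma}
\begin{IEEEproof}
Write $\cS\ph=\ph^{\rm in}+\ph^{\rm out}$, where
\[
\ph^{\rm in}_i=\sum_{T\ni i}a_i^T\ph_T(t_i),\qquad
\ph^{\rm out}_i=\sum_{T\not\ni i}a_i^T\ph_T(t_i).
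\]
Two sets in the first sum differ in an index other than $i$, so their terms are orthogonal. Thus
\begin{equation}\label{eq:in}
\E\|\ph^{\rm in}\|^2\le p[\ph]^2 .
\end{equation}
A term of the second sum has mean zero in every time indexed by $T\cup i$. These terms are also orthogonal, so $\E\|\ph^{\rm out}\|^2\le\|\ph\|_H^2$. This proves \eqref{eq:S}.

Now expand $\E\langle\Pi\ph^{\rm out},\psi^{\rm out}\rangle$. The terms indexed by $(T,i)$ and $(T',j)$ are orthogonal unless $T\cup i=T'\cup j$. Those with $i=j$ sum to $\E\int\ph^T\tH\psi$, except that the indices $i\in T$ are missing. The missing terms total at most $p[\ph][\psi]$ in absolute value. The terms with $i\ne j$ sum to
\begin{equation}\label{eq:exchange}
\mathcal E(\ph,\psi)=\sum_W\ \sum_{\substack{i,j\notin W\\ i\ne j}}\Pi_{ij}\,
\E\big[a_i^T\ph_{W\cup j}(t_i)\cdot a_j^T\psi_{W\cup i}(t_j)\big].
\end{equation}
We may discard indices with $\Pi_{ii}=0$, since those rows of $\Pi$ vanish. By Cauchy--Schwarz and $\sum_j\Pi_{ij}^2=\Pi_{ii}$,
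\[
\mathcal E(\ph,\psi)^2\le
\Big(\sum_{W,i,j}\Pi_{ii}\,\E(a_i^T\ph_{W\cup j}(t_0))^2\Big)
\Big(\sum_{W,i,j}\frac{\Pi_{ij}^2}{\Pi_{ii}}\,\E\|\psi_{W\cup i}(t_0)\|^2\Big)
\le p\|\ph\|_{\tH}^2\cdot p[\psi]^2 .
\]
When $\psi=\ph$ the missing terms are nonnegative, so $\|\Pi\ph^{\rm out}\|_{L^2}\le\|\ph\|_{\tH}+\frac p2[\ph]$. Together with \eqref{eq:in}, this gives the bound on $\Pi\cS\ph$. It also bounds the three products that contain $\ph^{\rm in}$ or $\psi^{\rm in}$. In total, the left side of \eqref{eq:bilinear} is at most
\[
2p\|\ph\|_{\tH}[\psi]+p[\ph]\|\psi\|_{\tH}+3p^2[\ph][\psi].
\]
Since $p\le1/\tau$, \eqref{eq:bilinear} follows.
\end{IEEEproof}

\subsection{A Deterministic Filter}

Identify $[0,1)$ with the circle, and let $*$ denote circular convolution. For $0<s<1$ and $\theta>0$, put
\[
g_0(s)=\tfrac12-s,\qquad g_\theta(s)=\frac{e^{-\theta s}}{1-e^{-\theta}}-\frac1\theta,
\]
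with midpoint values at $s=0$. Each $g_\theta$, $\theta\ge0$, has mean zero and decreases by exactly $1$ across $(0,1)$, so $|g_\theta|\le1$. Its Fourier coefficient at $l\ne0$ is $(\theta+2\pi\mathrm il)^{-1}$. Parseval's identity gives $\theta\int g_\theta^2\le\frac12$. We also have $g_0-g_\theta=\theta\,g_0*g_\theta$ at every point, since both sides are continuous and have the same Fourier coefficients.

Let $K_\tau(s)$ be the symmetric matrix obtained by substituting $\tau^2\tH$ for $\theta$ in $g_\theta(s)$. For every vector $w$ and every finite $\R^n$-valued measure $f$,
\begin{gather}
\|K_\tau(s)w\|\le\|w\|,\qquad \tau\,|K_\tau w|_{\tH}\le\|w\|,\label{eq:K}\\
g_0*f=K_\tau*f+g_0*(\tau^2\tH\,K_\tau*f).\label{eq:resolvent}
\end{gather}

\begin{lemma}\label{lem:dual}
Let $f$ be a random measure of uniformly bounded total variation such that $\ph=K_\tau*f$ is a path of degree at most $p$. Suppose that $|\E\int\psi^Tdf|\le M\nu_\tau(\psi)$ for all paths $\psi$ of degree at most $p$. Then $\nu_\tau(\ph)\le5M$.
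\end{lemma}
\begin{IEEEproof}
For each $T$, choose an index $i$ attaining the maximum in $[\ph]$, and put $w_T=\ph_T(t_i)$. Define
\[
\psi_T(s)=\begin{cases}(1-\E_i)[K_\tau(t_i-s)w_T],&i\in T,\\ \E_0[K_\tau(t_0-s)w_T],&i=0.\end{cases}
\]
These are the Hoeffding components of a path $\psi$ of degree at most $p$. By \eqref{eq:K}, $[\psi]\le2[\ph]$ and $\tau\|\psi\|_{\tH}\le[\ph]$.

Note that $\int\langle K_\tau(r-s)w,f(ds)\rangle=\langle w,\ph(r)\rangle$. For $i\in T$, this gives
\[
\E\!\int\langle\psi_T,df\rangle
=\E\big\langle w_T,\ph(t_i)-(\E_i\ph)(t_i)\big\rangle
=\sum_{T'\ni i}\E\langle w_T,\ph_{T'}(t_i)\rangle=\E\|w_T\|^2,
\]
where $(\E_i\ph)(t_i)$ is the path $\E_i\ph$ evaluated at $s=t_i$. For $i=0$, the left side is $\E\langle w_T,\ph(t_0)\rangle=\E\|w_T\|^2$. Summing over $T$ gives $[\ph]^2\le3M[\ph]$.

Next take $\psi(s)=\tau^2\int K_\tau(r-s)\tH\ph(r)\,dr$, for which $\E\int\psi^Tdf=\tau^2\|\ph\|_{\tH}^2$. Cauchy--Schwarz and \eqref{eq:K} give $\|\psi_T(s)\|\le\tau|\ph_T|_{\tH}$ for all $s$, so $[\psi]\le\tau\|\ph\|_{\tH}$. Since $|\theta/(\theta+2\pi\mathrm il)|\le1$, we also have $\|\psi\|_{\tH}\le\|\ph\|_{\tH}$. Hence $\tau\|\ph\|_{\tH}\le2M$.
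\end{IEEEproof}

\subsection{The Error Floor}

\begin{theorem}\label{thm:floor}
For every $A$ with unit rows and full column rank, and every $0<\omega\le1$,
\begin{equation}\label{eq:main}
H^{-1}\preceq\E\,\Sigma\preceq H^{-1}+C\omega\,(I+H^{-1}).
\end{equation}
The limiting MSE, averaged over the noise and the order, satisfies
\begin{equation}\label{eq:twosided}
\tfrac1{50}\,\sigma^2(\omega n+\tr H^{-1})\le\sigma^2\,\E\tr\Sigma\le C\sigma^2(\omega n+\tr H^{-1}).
\end{equation}
\end{theorem}
\begin{IEEEproof}
\emph{Construction of the test vector.} Fix $v$. Put $u_0=AH^{-1}v$ and $b^2=\|v\|^2+\|u_0\|^2=v^T(I+H^{-1})v$. Starting from $f_0=\Phi u_0-v\delta_0$, define for $r\ge0$
\[
\tau_r=\frac{\sqrt\omega}{50(2r+3)},\qquad
\ph_r=K_{\tau_r}*f_r,\qquad
d_r=\tau_r^2\,\Pi\cS\ph_r,\qquad
f_{r+1}=\tau_r^2\tH\ph_r\,ds-\Phi d_r .
\]
By induction, $\ph_r$ is a path of degree at most $2r+1$. Our test vector is $u_R=u_0-\sum_{r<R}d_r$. It satisfies $A^Tu_R=v$, because $d_r\in\ker A^T$.

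For $s,t\in[0,1)$ we have $g_0(s-t)=\frac12\sgn(s-t)-(s-t)$. Hence, on $(0,1)$, the function $g_0*(\Phi u_R-v\delta_0)$ differs by a constant vector from $\frac12\sum_j\sgn(s-t_j)(u_R)_ja_j$. The map $\Pi\cS$ annihilates constants, since $\Pi A=0$. Thus $\Pi Nu_R=\Pi\cS\big(g_0*(\Phi u_R-v\delta_0)\big)$.

By \eqref{eq:resolvent}, $g_0*(f_r-\Phi d_r)=\ph_r+g_0*f_{r+1}$. Summing over $r<R$, we obtain
\begin{equation}\label{eq:telescope}
\Pi Nu_R=\sum_{r<R}\Pi\cS\ph_r+\Pi\cS(g_0*f_R).
\end{equation}

\emph{Decay of the corrections.} The Hoeffding components of $\ph_0$ are $-K_{\tau_0}(s)v$ and $(u_0)_jK_{\tau_0}(s-t_j)a_j$ for $1\le j\le m$. So $\nu_{\tau_0}(\ph_0)\le2b$ by \eqref{eq:K}.

Let $\psi$ be a path of degree at most $p=2r+3$. Since $\int\psi^Td(\Phi d_r)=\langle d_r,\cS\psi\rangle$, inequality \eqref{eq:bilinear} gives
\[
\Big|\E\!\int\psi^Tdf_{r+1}\Big|\le3p\tau_r\,\nu_{\tau_r}(\ph_r)\,\nu_{\tau_r}(\psi)
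\le\tfrac1{10}\,\nu_{\tau_r}(\ph_r)\,\nu_{\tau_{r+1}}(\psi).
\]
Here we used $p\tau_r\le1/50$ and $\tau_r/\tau_{r+1}\le5/3$. By Lemma~\ref{lem:dual}, $\nu_{\tau_{r+1}}(\ph_{r+1})\le\frac12\nu_{\tau_r}(\ph_r)$. Therefore $\nu_{\tau_r}(\ph_r)\le2^{1-r}b$, and Lemma~\ref{lem:sample} gives $\|\Pi\cS\ph_r\|_{L^2}\le2^{2-r}b/\tau_r$. It follows that
\[
\sum_r\|d_r\|_{L^2}\le C\sqrt\omega\,b,\qquad
\sum_r\|\Pi\cS\ph_r\|_{L^2}\le Cb/\sqrt\omega .
\]
By \eqref{eq:resolvent} and $\E\int\|\ph_R\|^2\le[\ph_R]^2$, the last term of \eqref{eq:telescope} has $L^2$ norm at most $\|\Pi\cS\ph_R\|_{L^2}+\sqrt m\,\|\tH\|\,[\ph_R]$. This tends to zero as $R\to\infty$.

Each $d_r$ is orthogonal to $u_0$, and $\gamma^{-1}\le2\omega$. Applying Proposition~\ref{prop:var} to $u_R$ and letting $R\to\infty$ yields
\[
\E\,v^T\Sigma v\le\|u_0\|^2+C\omega b^2 .
\]
With Proposition~\ref{prop:exact}, this proves \eqref{eq:main} and the upper bound in \eqref{eq:twosided}.

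\emph{Lower bound.} Let $\Delta=n-\|G\|_F^2$. By \eqref{eq:lossless} and $\|I-G\|\le2$, we have $\tr\Sigma\ge\|B\|_F^2/4\ge\omega\Delta/8$. Let $G_j$ be the product of the first $j$ factors applied in the sweep, and let $X_j=G_jG_j^T$. Then $0\preceq X_j\preceq I$ and $\tr(I-X_j)\le\Delta$.

Let $H_1$ and $H_2$ be the sums of $a_ia_i^T$ over the first and the last $\lceil m/2\rceil$ rows of the order. Put $\chi(u)=\min(\omega u,1)$. The next row is uniform among those not yet used, so for $0\le j\le\lfloor m/2\rfloor$,
\[
\E(\tr X_j-\tr X_{j+1})\ge\frac\omega m\,\E\tr X_jH_2\ge\frac1m\,\E\tr X_j\chi(H_2)
\ge\frac1m\,\E(\tr\chi(H_2)-\Delta).
\]
There are at least $m/2$ such $j$, so $3\,\E\Delta\ge\E\tr\chi(H_2)$.

Rotfel'd's inequality \cite{bhatia} states that $\tr\chi(X+Y)\le\tr\chi(X)+\tr\chi(Y)$ for $X,Y\succeq0$ and any nonnegative concave $\chi$ on $[0,\infty)$ with $\chi(0)=0$. Since $H\preceq H_1+H_2$ and $H_1,H_2$ have the same law,
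\[
6\,\E\Delta\ge\tr\chi(H)\ge n-\omega^{-1}\tr H^{-1}.
\]
Thus $48\,\E\tr\Sigma\ge\omega n-\tr H^{-1}$. Adding $2\tr\Sigma\ge2\tr H^{-1}$ completes the proof.
\end{IEEEproof}

\begin{remark}
Least squares has MSE $\sigma^2\tr H^{-1}$, and $\tr H^{-1}\ge n^2/m$. With $\omega=\varepsilon n/m$ and $0<\varepsilon\le1$, the expected floor is therefore at most $1+C\varepsilon$ times that of least squares. For shuffled orders, this makes the under-relaxation theorem of \cite{ceg} quantitative, with a choice of $\omega$ that depends only on the shape of $A$.
\end{remark}

\section{The Convergence Rate}\label{sec:rate}

Every sweep uses the same matrix $G$, so we need estimates that hold for all starting points at once. Assume $\rho>0$. For $\tau>0$, let $\cX$ be the Hilbert space of absolutely continuous, mean-zero functions $\xi:[0,1]\to\R^n$, not necessarily periodic, with finite norm
\[
|\xi|_\cX^2=|\xi|_{\tH}^2+\tau^{-4}|\xi'|_{\tH^{-1}}^2 .
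\]
In an eigenbasis of $\tH$, each coordinate $\xi_k$ vanishes somewhere, so $\xi_k(s)^2\le2\int|\xi_k\xi_k'|$. The arithmetic--geometric mean inequality then gives
\begin{equation}\label{eq:sobolev}
\|\xi(s)\|\le\tau|\xi|_\cX .
\end{equation}
For $c\in\R^m$, we write $\ph_c=K_\tau*\Phi c$.

\begin{lemma}\label{lem:uniform}
Let $0<\delta\le1/2$. There is a $\tau\in(0,1)$ with $\tau^{-2}\le C\log(m/\delta)$ such that, with probability at least $1-\delta$, all $\xi\in\cX$ and $c\in\R^m$ satisfy
\begin{align*}
q_1(\xi)&:=|\xi|_{\tH}^2-\|\Pi\cS\xi\|^2\le\tfrac12|\xi|_\cX^2,\\
q_2(\xi)&:=\rho\|\cS\xi\|^2\le4|\xi|_\cX^2,\\
q_3(c)&:=|\ph_c|_{\tH}^2+\|\Pi\cS\ph_c\|^2+\rho\|\cS\ph_c\|^2\le C\tau^{-4}\rho^{-1}\|c\|^2 .
\end{align*}
\end{lemma}
\begin{IEEEproof}
Set $\ell=\lceil\log_4(432m^6/\delta)\rceil$, $p=4\ell+1$ and $\tau=1/(10\sqrt p)$. We first bound the expected forms at random arguments of low degree, and then take moments.

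\emph{The forms $q_1$ and $q_2$.} Let $\xi$ be a bounded $\cX$-valued function of the times, of degree at most $p$, with $\E|\xi|_\cX^2=1$. By \eqref{eq:sobolev} and orthogonality of the components, $[\xi]\le\tau$. Hence \eqref{eq:S} gives $\E q_2(\xi)\le2$.

For $q_1$ we need a better bound on \eqref{eq:exchange}. By \eqref{eq:sobolev}, the functional $\zeta\mapsto a_i^T\zeta(s)$ on $\cX$ is represented by an element $k_i(s)$ of norm at most $\tau$. Fix $W$ and its times, and put $M_i=\E_i[k_i(t_i)\otimes\xi_{W\cup i}]$ for $i\notin W$. The conditional contribution of $W$ to $\mathcal E(\xi,\xi)$ is $\sum_{i\ne j}\Pi_{ij}\langle M_i,M_j^*\rangle_{\rm HS}$.

Both $\Pi$ and its diagonal lie between $0$ and $I$, so their difference has norm at most one. The contribution is therefore at most $\sum_i\|M_i\|_{\rm HS}^2\le\tau^2\sum_i\E_i|\xi_{W\cup i}|_\cX^2$ in absolute value. Summing over $W$ gives $|\mathcal E(\xi,\xi)|\le p\tau^2=0.01$. The expansion in Lemma~\ref{lem:sample} now yields
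\[
\big|\,\E\|\Pi\xi^{\rm out}\|^2-\|\xi\|_{\tH}^2\big|\le0.02,\qquad \E\|\xi^{\rm in}\|^2\le0.01 .
\]
Thus $|\E q_1(\xi)|\le0.03+0.2\sqrt{1.02}<1/4$.

\emph{The form $q_3$.} Let $c$ be a bounded random vector of degree at most $4\ell$, with $\E\|c\|^2=1$. Split $\ph_c=\xi+\psi$, where
\[
\xi(s)=\sum_j\E_j[K_\tau(s-t_j)a_jc_j],\qquad
\psi(s)=\sum_j(1-\E_j)[K_\tau(s-t_j)a_jc_j].
\]
Both parts have degree at most $p$. The first is $K_\tau*f$ for the density $f(r)=\sum_ja_j\,c_j|_{t_j=r}$. Since $AH^{-1}A^T\preceq I$, we have $\E|f|_{H^{-1}}^2\le1$. Parseval's identity gives $|K_\tau*f|_\cX^2\le\tau^{-4}|f|_{\tH^{-1}}^2$. So $\E|\xi|_\cX^2\le\tau^{-4}\rho^{-1}$, and the bounds just proved apply to $\xi$.

For the second part, put $c_j^{(T)}=(c_j)_T+(c_j)_{T\setminus j}$ when $j\in T$. Then
\[
\psi_T(s)=\sum_{j\in T}(1-\E_j)[K_\tau(s-t_j)a_jc_j^{(T)}],
\qquad \sum_T\sum_{j\in T}\E(c_j^{(T)})^2=1 .
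\]
Cauchy--Schwarz over $j\in T$ and \eqref{eq:K} give $[\psi]^2\le4p$ and $\|\psi\|_{\tH}^2\le p\tau^{-2}$. By \eqref{eq:S} and $H\preceq\tH/\rho$, we get $\E\|\cS\psi\|^2\le C\tau^{-4}\rho^{-1}$. Combining the two parts, $\E q_3(c)\le C\tau^{-4}\rho^{-1}$.

\emph{Moments.} Let $Y$ be the self-adjoint random operator of one of the three forms. It has degree at most $4$. We have shown that $|\E\langle w,Yw\rangle|\le b\,\E\|w\|^2$ for all bounded $w$ of degree at most $4\ell$, where $b$ is $1/4$, $2$ or $C\tau^{-4}\rho^{-1}$, respectively. By polarization, the corresponding bilinear bound holds. Apply it to $Y^je$ and $Y^{j+1}e$, with $e$ deterministic and $j<\ell$, to get $\|Y^{j+1}e\|_{L^2}\le b\|Y^je\|_{L^2}$. Iterating and summing over an orthonormal basis,
\[
\E\|Y\|^{2\ell}\le\E\|Y^\ell\|_{\rm HS}^2\le b^{2\ell-2}\,\E\|Y\|_{\rm HS}^2 .
\]
By \eqref{eq:sobolev}, each of the nonnegative forms appearing in $q_1$ and $q_2$ has trace at most $m\tau^2$. By \eqref{eq:K}, $q_3(c)\le3m^2\|c\|^2$. Hence $\|Y\|_{\rm HS}\le3m^3$ in all cases. Markov's inequality gives $\Pr(\|Y\|>2b)\le144m^64^{-\ell}\le\delta/3$, and a union bound finishes the proof.
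\end{IEEEproof}

\begin{theorem}\label{thm:rate}
Let $A$ have unit rows and full column rank, and let $0<\omega\le1$ and $0<\delta\le1/2$. With probability at least $1-\delta$ over a single shuffle,
\begin{equation}\label{eq:rate}
\|G\|^2\le\exp\left(-\frac{\omega\rho^2\lambda}{C\log^2(m/\delta)}\right).
\end{equation}
\end{theorem}
\begin{IEEEproof}
We may assume that $\rho>0$ and that the event of Lemma~\ref{lem:uniform} holds. Let $z(s)$ be any noiseless sweep. Put $w(s)=e^{\beta s/2}z(s)$, with $\beta>0$ to be chosen, and let $c_ia_i$ now denote the jumps of $w$. By \eqref{eq:step}, $\cS w=-\gamma c$ and
\begin{equation}\label{eq:energy}
\|w(1)\|^2-\|w(0)\|^2=\beta\int_0^1\|w\|^2ds-2\gamma\|c\|^2
\le\frac\beta\lambda|w|_H^2-2\gamma\|c\|^2 .
\end{equation}
The functions $w$ and $\ph_c$ have the same jumps, and $g_\theta'=-1-\theta g_\theta$ on $(0,1)$. Hence $w=\bar w+\xi+\ph_c$, where $\bar w$ is constant, $\xi\in\cX$ and
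\[
\xi'=A^Tc+\tau^2\tH\ph_c+\tfrac\beta2w .
\]
Put $D=\tau^{-2}\rho^{-1/2}\big(\gamma\|c\|+\frac\beta\lambda|w|_H\big)$, and recall that $\gamma\ge\frac12$. We have $A\tH^{-1}A^T\preceq I/\rho$ and $\tH^{-1}\preceq H/(\rho\lambda^2)$. With the bound on $q_3$, these give
\[
\tau^{-2}|\xi'|_{\tH^{-1}}\le CD,\qquad
\|\Pi\cS\xi\|=\|\gamma\Pi c+\Pi\cS\ph_c\|\le CD .
\]
The bound on $q_1$ then gives $|\xi|_\cX\le CD$. Since $A\bar w=-\gamma c-\cS\xi-\cS\ph_c$, the bounds on $q_2$ and $q_3$ give $\|A\bar w\|\le CD/\sqrt\rho$. Therefore
\[
|w|_H\le\|A\bar w\|+\rho^{-1/2}\big(|\xi|_{\tH}+|\ph_c|_{\tH}\big)
\le L\Big(\gamma\|c\|+\frac\beta\lambda|w|_H\Big),
\qquad L=\frac{C}{\tau^2\rho}\ge1 .
\]
Choose $\beta=\omega\lambda/(2L^2)$. Then $|w|_H\le2L\gamma\|c\|$. Because $\omega\gamma\le1$, the right side of \eqref{eq:energy} is nonpositive. Thus $e^\beta\|Gz(0)\|^2\le\|z(0)\|^2$ for every $z(0)$.
\end{IEEEproof}

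\begin{remark}
Combine both theorems with \eqref{eq:mse}, $\|I-G^k\|\le2$ and Markov's inequality. With probability at least $1-2\delta$, the shuffled order satisfies
\[
\E_\eta\|z^{(k)}\|^2\le\exp\left(-\frac{k\,\omega\rho^2\lambda}{C\log^2(m/\delta)}\right)\|z^{(0)}\|^2
+\frac{C\sigma^2}{\delta}\,(\omega n+\tr H^{-1})
\]
for all $k$ and all $z^{(0)}$.
\end{remark}

\begin{remark}
Listing each equation twice doubles $H$ and halves every leverage score. So for \emph{every} consistent system of full column rank, including the examples of \cite{sy}, one shuffled list of length $2m$ attains the exponent in \eqref{eq:sv} up to a factor $C\log^2(m/\delta)$. The same holds for Gauss--Seidel, in the energy norm, on any positive definite matrix with unit diagonal. Indeed, that method is the Kaczmarz algorithm for $A$ when the matrix is written as $AA^T$.
\end{remark}

\section{Examples}\label{sec:ex}

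We test the sharpness of the theorems on three families that can be analyzed by hand. Throughout, $\omega=1$.

First, the shuffle is needed in Theorem~\ref{thm:floor}. Let $n=2$, $m\ge5$ and $a_j=(\cos\frac{2\pi j}m,\sin\frac{2\pi j}m)^T$, so that $H=\frac m2I$. In the natural order, $G$ has rank one and trace $\mu=\cos^m(2\pi/m)$. By \eqref{eq:floor}, the floor is $2\sigma^2/(1-\mu)\sim m\sigma^2/\pi^2$. After a shuffle, its expectation is at most $C\sigma^2$.

Next, the logarithm is needed in Theorem~\ref{thm:rate}. Take the direct sum of $k!$ copies of the preceding matrix with $k$ rows. Then $m=k\cdot k!$, $\lambda=k/2$ and $\rho=1-2/k$. The relative orders within the blocks are independent, so with probability at least $1-1/e$ some block is in its natural order. In that case $G$ has the eigenvalue $\cos^k(2\pi/k)\ge e^{-C\lambda/k^2}$. Since $k\asymp\log m/\log\log m$, the factor $\log^2m$ is optimal up to $(\log\log m)^2$, even for the asymptotic rate.

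Finally, the power of $\rho$ in \eqref{eq:rate} is optimal. Let $n$ be odd with $3\le n<m$. Let the $n-1$ columns of $U$ be the normalized discrete cosines and sines of length $m$ with frequencies $1,\dots,(n-1)/2$. Put $A=[\alpha\mathbf 1,\ \varepsilon U]$, with $\alpha>0$ chosen to normalize the rows. Then $\rho=1-n/m$, and $\lambda=\varepsilon^2$ for small $\varepsilon$.

Fix \emph{any} order and renumber the rows accordingly. The form $\sum_{i=1}^m(w_i-w_{i-1})^2$, with $w_0=0$, has $j$th smallest eigenvalue $4\sin^2\frac{(2j-1)\pi}{4m+2}\le\pi^2j^2/m^2$. The range of $U$ has codimension $m-n+1$, so it contains a unit vector $w$ on which the form is at most $9\pi^2\rho^2$. Start a noiseless sweep at the point $z$ with $Az=w$, for which $\|z\|^2=1/\lambda$. As $\varepsilon\to0$, all products $a_i^Ta_j$ tend to $1$, so $c_i\to w_{i-1}-w_i$. Since $\|z\|^2-\|Gz\|^2=\|c\|^2$, we get $\|G\|^2\ge1-C\rho^2\lambda$ for small $\varepsilon$.

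\section{Conclusions}

We analyzed the cyclic Kaczmarz algorithm after one random permutation of the equations. Its expected error floor matches that of RKA up to absolute constants on every matrix. Its convergence exponent matches the Strohmer--Vershynin exponent up to a factor of order $\rho^{-2}\log^2m$, and listing each equation twice removes the dependence on $\rho$. The constants produced by our proofs are large, and we have not tried to optimize them. The remaining factor $(\log\log m)^2$ and the case of unequal noise levels after normalization, where we obtain only an upper bound on the floor, are left open.

\begin{thebibliography}{99}
\bibitem{kaczmarz} S. Kaczmarz, ``Angen\"aherte Aufl\"osung von Systemen linearer Gleichungen,'' \emph{Bull. Int. Acad. Polon. Sci. Lett. A}, vol. 35, 1937.
\bibitem{herman} G. T. Herman and L. B. Meyer, ``Algebraic reconstruction techniques can be made computationally efficient,'' \emph{IEEE Trans. Med. Imag.}, vol. 12, 1993.
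\bibitem{sv} T. Strohmer and R. Vershynin, ``A randomized Kaczmarz algorithm with exponential convergence,'' \emph{J. Fourier Anal. Appl.}, vol. 15, 2009.
\bibitem{needell} D. Needell, ``Randomized Kaczmarz solver for noisy linear systems,'' \emph{BIT}, vol. 50, 2010.
\bibitem{zf} A. Zouzias and N. M. Freris, ``Randomized extended Kaczmarz for solving least squares,'' \emph{SIAM J. Matrix Anal. Appl.}, vol. 34, 2013.
\bibitem{wal} C. Wang, A. Agaskar, and Y. M. Lu, ``Randomized Kaczmarz algorithm for inconsistent linear systems: An exact MSE analysis,'' arXiv:1502.00190, 2015.
\bibitem{tanabe} K. Tanabe, ``Projection method for solving a singular system of linear equations and its applications,'' \emph{Numer. Math.}, vol. 17, 1971.
\bibitem{ceg} Y. Censor, P. P. B. Eggermont, and D. Gordon, ``Strong underrelaxation in Kaczmarz's method for inconsistent systems,'' \emph{Numer. Math.}, vol. 41, 1983.
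\bibitem{ehn} T. Elfving, P. C. Hansen, and T. Nikazad, ``Semi-convergence properties of Kaczmarz's method,'' \emph{Inverse Problems}, vol. 30, 2014.
\bibitem{hh} P. C. Hansen and M. E. Hochstenbach, ``On spectral properties and fast initial convergence of the Kaczmarz method,'' arXiv:2601.07498, 2026.
\bibitem{yd} R. Yu and J. Diakonikolas, ``Tight convergence bounds for the classical Kaczmarz method,'' arXiv:2609.32034, 2026.
\bibitem{oz} P. Oswald and W. Zhou, ``Random reordering in SOR-type methods,'' \emph{Numer. Math.}, vol. 135, 2017.
\bibitem{sy} R. Sun and Y. Ye, ``Worst-case complexity of cyclic coordinate descent: $O(n^2)$ gap with randomized version,'' \emph{Math. Program.}, vol. 185, 2021.
\bibitem{sr} A. H. Sayed and M. Rupp, ``Error-energy bounds for adaptive gradient algorithms,'' \emph{IEEE Trans. Signal Process.}, vol. 44, 1996.
\bibitem{cg} A. V. Cherkaev and L. V. Gibiansky, ``Variational principles for complex conductivity, viscoelasticity, and similar problems in media with complex moduli,'' \emph{J. Math. Phys.}, vol. 35, 1994.
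\bibitem{hoeffding} W. Hoeffding, ``A class of statistics with asymptotically normal distribution,'' \emph{Ann. Math. Statist.}, vol. 19, 1948.
\bibitem{svy} S. Sethuraman, S. R. S. Varadhan, and H.-T. Yau, ``Diffusive limit of a tagged particle in asymmetric simple exclusion processes,'' \emph{Comm. Pure Appl. Math.}, vol. 53, 2000.
\bibitem{bhatia} R. Bhatia, \emph{Matrix Analysis}. Springer, 1997, ch. IV.
\end{thebibliography}

\end{document}
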